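# A CRITICAL LENGTH FOR UNIQUE BEST APPROXIMATION OF A FUNCTION AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We ask whether the real space $C^k[\alpha,\beta]$, $k\ge1$, normed by $\max_{0\le j\le k}\|g^{(j)}\|_\infty$, has an $N$-dimensional subspace from which every function has exactly one best approximation. It does if and only if $N\le2$ or $\beta-\alpha\le2$. For $\beta-\alpha\le 2$ we give explicit spaces of exponential sums in which best approximations are strongly unique and are characterized by an alternation running through the successive derivatives of the error. For the norm $\max(\|g\|_\infty,\|g^{(k)}\|_\infty)$, subspaces with unique best approximations exist in every finite dimension if and only if $\beta-\alpha\le4(k!/2)^{1/k}$. We extend this last criterion to arbitrary positive continuous weights.*

## 1. INTRODUCTION

In Chebyshev approximation on an interval, the Haar subspaces provide uniqueness and an alternation theorem in every dimension. Brosowski and da Silva [1] treat several variants of this problem as optimization problems of maximum type. They obtain alternation theorems for ordinary, weighted, one-sided and restricted range approximation. For their remaining approximation problem, that of a function together with its derivative [1, Example 4.7], they obtain a Kolmogoroff criterion but no alternation theorem. We ask whether this problem has any subspaces that can play the part of the Haar subspaces. The answer depends on the length of the interval.

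Let $S:=[\alpha,\beta]$, $L:=\beta-\alpha>0$ and $k\ge1$. All functions are real. Let $J\subset\{0,\dots,k\}$ contain $0$ and $k$. We order the set
$$\Omega:=J\times S$$
lexicographically: $(j,s)<(j',s')$ if $j<j'$, or if $j=j'$ and $s<s'$. We call $j$ the *level* of $\omega=(j,s)$, and for $g\in C^k[S]$ we write $g(\omega):=g^{(j)}(s)$. Let $\gamma$ be a strictly positive continuous function on $T:=\{-1,1\}\times\Omega$. For a subspace $Y\subset C^k[S]$ of finite dimension $N\ge1$ and for $f\in C^k[S]$, consider the problem

**MP($f$).** Minimize $z$ over all $(v,z)\in Y\times\mathbb R$ such that
$$\eta\,(v-f)(\omega)\le z\,\gamma(\eta,\omega)\qquad\text{for all }(\eta,\omega)\in T .$$

This amounts to minimizing $\|v-f\|_\gamma$, where
$$\|g\|_\gamma:=\max_{(\eta,\omega)\in T}\frac{\eta\, g(\omega)}{\gamma(\eta,\omega)} .$$
Minimizers exist and are called *best approximations*. If the minimizer is unique for every $f\in C^k[S]$, then $Y$ is a *Chebyshev subspace*. Example 4.7 of [1] is the case $J=\{0,1\}$, $\gamma\equiv1$.

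For $j\in J\setminus\{k\}$ let $d(j)$ be the distance from $j$ to the next larger element of $J$. A pair $(\eta,\omega)$ is *active* for a function $e\ne0$ if $\eta e(\omega)=\|e\|_\gamma\,\gamma(\eta,\omega)$.

**Definition 1.1.** *(i) A finite subset of $\Omega$ is called admissible if it has at most $d(j)$ points on each level $j<k$. There is no restriction on level $k$.*

*(ii) An alternant of $e\neq0$ is an admissible set of $N+1$ points $\omega_0<\dots<\omega_N$, with signs $\eta_\mu=(-1)^\mu\eta_0$, such that each $(\eta_\mu,\omega_\mu)$ is active for $e$.*

For points $s_0<\dots<s_d$ we use the two standard representations of a divided difference,
$$[s_0,\dots,s_d]h=\sum_{\nu=0}^d c_\nu h(s_\nu)=\int_{s_0}^{s_d}B(t)\,h^{(d)}(t)\,dt. \tag{1.1}$$
Here $(-1)^{d-\nu}c_\nu>0$, and the B-spline $B$ is positive on $(s_0,s_d)$ and has integral $1/d!$.

**Definition 1.2.** *The interval $S$ is called short (for $J$ and $\gamma$) if*
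$$\int_{s_0}^{s_d}B(t)\,\gamma(\eta,j+d,t)\,dt\ \le\ \sum_{\nu=0}^d|c_\nu|\,\gamma\big((-1)^{d-\nu}\eta,j,s_\nu\big) \tag{1.2}$$
*for each $j\in J\setminus\{k\}$ with $d=d(j)$, each sign $\eta$, and all $s_0<\dots<s_d$ in $S$.*

For $\gamma\equiv1$ this condition is explicit. The Chebyshev polynomial of degree $d$ for $S$ has maximum modulus $1$ and leading coefficient $2^{2d-1}L^{-d}$. Inserting it in (1.1) gives $\sum|c_\nu|\ge2^{2d-1}L^{-d}$, with equality at its extremal points. Put
$$L_d:=4\,(d!/2)^{1/d},\qquad\text{so that}\qquad 2=L_1<L_2=4<L_3<\cdots .$$
Then, for $\gamma\equiv1$,
$$S\text{ is short}\iff L\le L_{d(j)}\ \text{ for all } j\in J\setminus\{k\}. \tag{1.3}$$

In § 2 we prove that on a short interval, exponential sums with small positive exponents satisfy an alternation theorem and give strongly unique best approximations (Theorem 2.4). A passage to the limit shows that on a short interval every $f$ which is not itself a polynomial of degree less than $N$ has a best approximation by such polynomials whose error has an alternant.

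In § 3 we prove two converses, which apply to all subspaces $Y$. If $\gamma\equiv1$ and $k-1\in J$, then an $N$-dimensional Chebyshev subspace exists if and only if
$$N\le2\quad\text{or}\quad L\le2$$
(Theorem 3.3). If $J=\{0,k\}$ and $\gamma$ is arbitrary, then Chebyshev subspaces exist in every finite dimension if and only if $S$ is short (Corollary 3.5). For other $J$ and $\gamma$ we prove only that shortness is sufficient. In § 4 we work out the standard norms.

Best approximation in norms of this kind was studied by Moursund [11], Johnson [5], Chalmers [2] and Lorentz [9]. Their work concerns mainly polynomials. It gives uniqueness statements under additional hypotheses, such as further differentiability of $f$, and examples of non-uniqueness. Some additional hypothesis is needed, since the polynomials of degree less than $N$ never form a Chebyshev subspace here (Corollary 3.2). To our knowledge, neither the existence question for arbitrary subspaces nor an alternation theorem of the present kind has been treated before. The classical model for Theorem 3.3 is Mairhuber's theorem [10], where the obstruction to Chebyshev subspaces is the topology of the domain.

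Several of our tools are known. The estimate in Lemma 2.2 is that of de la Vallée Poussin [13]; for related determinant criteria in the theory of disfocal equations, compare Eloe and Henderson [3]. The perturbation in Corollary 2.5 follows the idea of Jones and Karlovitz [6], and the use of double zeros in Theorem 2.6 goes back to Garkavi [4]. For strong uniqueness in general we refer to [8].

## 2. AN ALTERNATION THEOREM

**Lemma 2.1.** *Let $f\notin Y$, and let $v_0$ be a best approximation to $f$. Then there exist pairs $(\eta_\mu,\omega_\mu)$, $\mu=1,\dots,m$, active for $v_0-f$, with $1\le m\le N+1$ and $\omega_1<\dots<\omega_m$, and numbers $\rho_\mu>0$ such that*
$$\sum_{\mu=1}^m\rho_\mu\eta_\mu v(\omega_\mu)=0\qquad\text{for all }v\in Y .$$
*Every best approximation to $f$ agrees with $v_0$ at the points $\omega_\mu$.*

*Proof.* The Slater condition holds because $\gamma>0$. The first assertion is therefore the "zero in the convex hull" criterion [1, Theorems 2.5 and 4.2], combined with Carathéodory's theorem. The points are distinct because no point is active with both signs. If $v_1$ is another best approximation, then $\eta_\mu(v_1-v_0)(\omega_\mu)\le0$ for each $\mu$, and the relation forces equality. ∎

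Choose numbers
$$0<\lambda_1\le\dots\le\lambda_N\qquad\text{with}\qquad\prod_{i=1}^N(1+\lambda_iL)<2, \tag{2.1}$$
and let $Y_\lambda$ be the kernel of $(D-\lambda_1)\cdots(D-\lambda_N)$, where $D=d/dx$. For distinct exponents it is spanned by the functions $e^{\lambda_ix}$. If all exponents equal $\lambda$, it is $e^{\lambda x}\Pi_{N-1}$, where $\Pi_n$ denotes the polynomials of degree at most $n$.

**Lemma 2.2.** *Let $0\le m_0<\dots<m_N$ be integers, and let $x_0,\dots,x_N$ be arbitrary points of $S$. If $v\in Y_\lambda$ satisfies $(-1)^\mu v^{(m_\mu)}(x_\mu)\ge0$ for all $\mu$, then $v=0$.*

*Proof.* Let $u_i(x)$ be the divided difference of $\xi\mapsto e^{\xi(x-\alpha)}$ at $\lambda_1,\dots,\lambda_i$. Then $u_1,\dots,u_n$ is a basis of the kernel $Y_n$ of $(D-\lambda_1)\cdots(D-\lambda_n)$, and $D$ maps $Y_n$ bijectively onto itself. We claim that
$$\det\big(u_i^{(r_\mu)}(y_\mu)\big)_{\mu,i=1}^n>0 \tag{2.2}$$
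for $n\le N$, all integers $0\le r_1<\dots<r_n$ and all $y_1,\dots,y_n\in S$.

*Case 1. The orders are consecutive, $r_\mu=r+\mu-1$.* If the determinant vanishes, there is a function $w=u^{(r)}\in Y_n\setminus\{0\}$ such that each of $w,w',\dots,w^{(n-1)}$ has a zero in $S$. Hence $\|w^{(n-l)}\|_\infty\le L^l\|w^{(n)}\|_\infty$ for $1\le l\le n$. The differential equation gives
$$\|w^{(n)}\|_\infty\le\Big(\prod_{i=1}^n(1+\lambda_iL)-1\Big)\|w^{(n)}\|_\infty .$$
By (2.1) we get $w^{(n)}=0$, so $w=0$, a contradiction. The determinant therefore has constant sign on $S^n$. At $y_1=\dots=y_n=\alpha$ it equals $(\lambda_1\cdots\lambda_n)^r>0$. This follows from Vandermonde's formula for distinct exponents, and by continuity in general.

*Case 2. The orders are arbitrary.* We use Fekete's lemma [12, Chapter 2], which concerns a matrix with $n$ columns and at least $n$ rows. It states that all minors of order $n$ are positive, provided that those formed from consecutive rows are positive and that all minors of order $n-1$ from the first $n-1$ columns are positive. Assign the point $\alpha$ to each order between $r_1$ and $r_n$ that does not occur among the $r_\mu$, and form the matrix with one row for each order. Case 1, induction on $n$ and Fekete's lemma give (2.2).

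Now let $v$ be as in the statement. The square matrix with rows
$$\big(v^{(m_\mu)}(x_\mu),\,u_1^{(m_\mu)}(x_\mu),\dots,u_N^{(m_\mu)}(x_\mu)\big),\qquad\mu=0,\dots,N,$$
is singular. Expanding along the first column gives $\sum_\mu(-1)^\mu\Delta_\mu v^{(m_\mu)}(x_\mu)=0$, where all $\Delta_\mu>0$ by (2.2). Thus every $v^{(m_\mu)}(x_\mu)$ is zero, and (2.2) gives $v=0$. ∎

**Lemma 2.3.** *(i) Let $\omega_0<\dots<\omega_N$ be admissible. If $v\in Y_\lambda$ satisfies $(-1)^\mu v(\omega_\mu)\ge0$ for all $\mu$, then $v=0$.*

*(ii) Let $\omega_1<\dots<\omega_m$ with $1\le m\le N+1$, and suppose that $\sum_\mu a_\mu v(\omega_\mu)=0$ on $Y_\lambda$, with all $a_\mu\ne0$. Assume that on each level $j<k$ the coefficients change sign at most $d(j)-1$ times. Then $m=N+1$, the points form an admissible set, and the $a_\mu$ alternate in sign.*

*Proof.* (i) Let $\omega_\mu=(j,s_\mu)$, $p\le\mu\le q$, be the points on one level $j$. For these $\mu$, the signs of the coefficients in (1.1) show that
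$$(-1)^\mu\,[s_p,\dots,s_\mu]v^{(j)}\ge0 .$$
Put $m_\mu:=j+\mu-p$. By the mean value theorem for divided differences there is an $x_\mu\in S$ with $(-1)^\mu v^{(m_\mu)}(x_\mu)\ge0$. Do this on every level. Admissibility gives $m_0<\dots<m_N$, so Lemma 2.2 applies.

(ii) On each level $j<k$, divide the points into maximal runs of consecutive points whose coefficients have the same sign. There are at most $d(j)$ such runs. On level $k$, regard each point as a run. To a run $R$ assign the functional $v\mapsto\sum_{\omega_\mu\in R}|a_\mu|v(\omega_\mu)$. If there are fewer than $N+1$ runs, add new one-point runs on level $k$, with their evaluation functionals, until there are $N+1$. Let $\varphi_0,\dots,\varphi_N$ be the functionals, in the order of the runs. For $v\in Y_\lambda$ we have
$$(-1)^\nu\varphi_\nu(v)\ge0\ \text{ for all }\nu\quad\Longrightarrow\quad v=0. \tag{2.3}$$
Indeed, the $\nu$-th run then contains a point $\omega$ with $(-1)^\nu v(\omega)\ge0$, and (i) applies to these points.

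If $N$ of the functionals vanish at $v$, then (2.3) applies to $v$ or to $-v$. So any $N$ of them are linearly independent on $Y_\lambda$. The given relation is a non-trivial relation $\sum b_\nu\varphi_\nu=0$, with $b_\nu=\pm1$ for the original runs and $b_\nu=0$ for the added ones. Hence no run was added. Since $m\le N+1$, it follows that $m=N+1$ and that each run is a single point. In particular the set is admissible.

Finally, suppose $b_\nu=b_{\nu+1}$. Choose $v\ne0$ in $Y_\lambda$ at which the other $N-1$ functionals vanish. Then $\varphi_\nu(v)=-\varphi_{\nu+1}(v)$, so $v$ or $-v$ contradicts (2.3). ∎

**Theorem 2.4.** *Assume that $S$ is short and that (2.1) holds. Let $f\in C^k[S]\setminus Y_\lambda$. Then $v_0\in Y_\lambda$ is a best approximation to $f$ if and only if $v_0-f$ has an alternant. In this case there is a constant $c>0$ such that*
$$\|v-f\|_\gamma\ge\|v_0-f\|_\gamma+c\,\|v-v_0\|_\gamma\qquad\text{for all }v\in Y_\lambda. \tag{2.4}$$
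*In particular, $Y_\lambda$ is a Chebyshev subspace.*

*Proof.* $(\Leftarrow)$. Let $(\eta_\mu,\omega_\mu)$ be an alternant. By Lemma 2.3(i),
$$P(u):=\max_\mu\frac{\eta_\mu u(\omega_\mu)}{\gamma(\eta_\mu,\omega_\mu)}>0\qquad\text{for all }u\in Y_\lambda\setminus\{0\}.$$
Compactness and homogeneity give $P(u)\ge c\|u\|_\gamma$ with some $c>0$. Since the pairs are active, $\|v-f\|_\gamma\ge\|v_0-f\|_\gamma+P(v-v_0)$. This proves (2.4), so $v_0$ is the only best approximation.

$(\Rightarrow)$. *Case 1. All inequalities (1.2) are strict.* Put $e:=v_0-f$ and $E:=\|e\|_\gamma$, and take the relation of Lemma 2.1. Suppose that its coefficients change sign at least $d=d(j)$ times on a level $j<k$. Then there are points $s_0<\dots<s_d$ and a sign $\eta$ such that $(j,s_\nu)$ is active with sign $(-1)^{d-\nu}\eta$. By (1.1),
$$E\sum_\nu|c_\nu|\,\gamma\big((-1)^{d-\nu}\eta,j,s_\nu\big)=\int B(t)\,\eta e^{(j+d)}(t)\,dt\le E\int B(t)\,\gamma(\eta,j+d,t)\,dt .$$
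This contradicts the strict form of (1.2). Hence Lemma 2.3(ii) applies, and the points of the relation form an alternant.

*Case 2. The general case.* We first note that alternants pass to limits. Suppose that $e_n\to e\ne0$ in $C^k[S]$, that $\gamma_n\to\gamma$ uniformly, and that $e_n$ has an alternant for $\gamma_n$. Along a subsequence the signs and levels are constant and the points converge. The limit pairs are active for $e$ and $\gamma$. Consecutive limit points are distinct, because $e$ has non-zero values of opposite signs there. So $e$ has an alternant.

For $0<\theta<1$ the weight $\gamma_\theta(\eta,j,s):=\theta^j\gamma(\eta,j,s)$ satisfies (1.2) strictly. Let $v_\theta$ be a best approximation to $f$ for this weight. By Case 1, $v_\theta-f$ has an alternant for $\gamma_\theta$. Moreover,
$$\|v_\theta-f\|_\gamma\le\|v_\theta-f\|_{\gamma_\theta}\le\theta^{-k}\|-f\|_\gamma .$$
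Hence $v_\theta\to v^*\in Y_\lambda$ along a sequence $\theta\to1$, and $v^*-f$ has an alternant for $\gamma$. By the first part of the proof, $v^*$ is the only best approximation. Thus $v_0=v^*$. ∎

**Remark.** The part $(\Leftarrow)$ does not use that $S$ is short.

**Corollary 2.5.** *Assume that $S$ is short, and let $f\in C^k[S]\setminus\Pi_{N-1}$. Then there is a $p\in\Pi_{N-1}$ such that $p-f$ has an alternant. Every such $p$ is a best approximation to $f$ from $\Pi_{N-1}$.*

*Proof.* The function $f$ belongs to $e^{\lambda x}\Pi_{N-1}$ for at most one $\lambda$. So for all small $\lambda>0$, the error of the best approximation $e^{\lambda x}p_\lambda$ from this space has an alternant. The polynomials $p_\lambda$ remain bounded as $\lambda\to0$. If $p$ is a cluster point, then $p-f$ has an alternant by the limit argument above.

Now let $p-f$ have an alternant, and suppose that $q\in\Pi_{N-1}$ is a strictly better approximation. Then $\eta_\mu(p-q)(\omega_\mu)>0$ for all $\mu$. The same inequalities hold for $e^{\lambda x}(p-q)$ when $\lambda>0$ is small, contrary to Lemma 2.3(i). ∎

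In low dimensions uniqueness holds on every interval.

**Theorem 2.6.** *Let $\gamma\equiv1$ and let $L$ be arbitrary. If (2.1) holds and $N\le2d(j)$ for all $j\in J\setminus\{k\}$, then $Y_\lambda$ is a Chebyshev subspace.*

*Proof.* Let $v_0,v_1$ be best approximations to $f\notin Y_\lambda$. Then $v:=v_1-v_0$ vanishes at the points of Lemma 2.1. If these form an admissible set, there are $N+1$ of them by Lemma 2.3(ii), and $v=0$ by Lemma 2.3(i).

Otherwise some level $j<k$ contains at least $d(j)+1$ of the points. At each of these which is interior to $S$, both $(v_0-f)^{(j)}$ and $(v_1-f)^{(j)}$ have an extremum. They are differentiable, so $v^{(j+1)}$ vanishes there. Hence $v^{(j)}\in Y_\lambda$ has at least $2d(j)\ge N$ zeros, counted with multiplicity. A non-zero real exponential sum of order $N$ has at most $N-1$ real zeros. Thus $v^{(j)}=0$, and $v=0$. ∎

## 3. NON-EXISTENCE OF CHEBYSHEV SUBSPACES

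The following lemma rests on the fact that finitely many inequalities on level $k$ can be made active, with any signs, by a perturbation which hardly changes the lower derivatives. We write $|g|_k:=\max_{0\le j\le k}\|g^{(j)}\|_\infty$.

**Lemma 3.1.** *Let $V$ be a subspace of $Y$, let $g\in C^k[S]$, and let $t_1,\dots,t_q$ be distinct points of $S$. Assume:*

*(i) $\|g+v\|_\gamma\le1$ for all sufficiently small $v\in V$;*

*(ii) $\eta g^{(j)}(t_l)<\gamma(\eta,j,t_l)$ for all $l$, all $j\in J$ and both signs $\eta$;*

*(iii) $v^{(k)}(t_l)=0$ for all $l$ and all $v\in V$;*

*(iv) there are finitely many pairs $(\eta_\mu,\omega_\mu)$, possibly none, with $\eta_\mu g(\omega_\mu)=\gamma(\eta_\mu,\omega_\mu)$, and numbers $\rho_\mu\ge0$ and $b_l\in\mathbb R$, not all zero, such that*
$$\sum_\mu\rho_\mu\eta_\mu u(\omega_\mu)+\sum_{l=1}^q b_l\,u^{(k)}(t_l)=0\qquad\text{for all }u\in Y.$$

*Then there is an $f\in C^k[S]$ to which every sufficiently small $v\in V$ is a best approximation from $Y$.*

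*Proof.* Choose signs $\varepsilon_l$ with $b_l=\varepsilon_l|b_l|$. By (ii) there are a $\delta>0$ and disjoint compact intervals $U_l\subset S$, each a neighborhood of $t_l$ relative to $S$, such that
$$\eta g^{(j)}(x)\le\gamma(\eta,j,x)-3\delta\qquad(x\in U_l,\ j\in J,\ \eta=\pm1).$$
Choose $0<\tau\le\delta$ such that (i) holds on $V_\tau:=\{v\in V:|v|_k\le\tau\}$. The function $m(x):=\max_{v\in V_\tau}|v^{(k)}(x)|$ is continuous, is at most $\delta$, and vanishes at each $t_l$. On $U_l$ put
$$R_l(x):=\gamma(\varepsilon_l,k,x)-\varepsilon_lg^{(k)}(x)-m(x)\ \ge\ 2\delta .$$

Fix $l$ and a non-degenerate compact interval $I\subset U_l\setminus\{t_l\}$. Choose continuous functions $\psi_0,\dots,\psi_{k-1}$ supported in $I$ with $\int x^i\psi_n(x)\,dx=\delta_{in}$ for $0\le i,n<k$. Let $\chi:S\to[0,1]$ be continuous and supported in $U_l\setminus I$, with $\chi(t_l)=1$. Define
$$h_l:=\chi R_l-\sum_{i=0}^{k-1}\Big(\int x^i\chi R_l\,dx\Big)\psi_i,\qquad g_l(x):=\varepsilon_l\int_\alpha^x\frac{(x-y)^{k-1}}{(k-1)!}\,h_l(y)\,dy .$$
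The function $h_l$ is supported in $U_l$ and is orthogonal to $\Pi_{k-1}$. Hence $g_l\in C^k[S]$ vanishes outside $U_l$. As the support of $\chi$ shrinks to $t_l$, the sum in the definition of $h_l$ tends to zero uniformly, and $h_l$ tends to zero in $L^1$. We can therefore arrange that
$$\|g_l^{(j)}\|_\infty\le\delta\quad(j<k),\qquad-\delta\le h_l\le R_l\ \text{ on }U_l,\qquad h_l(t_l)=R_l(t_l).$$

Put $\tilde g:=g+\sum_lg_l$, and let $v\in V_\tau$. We check that $\|\tilde g+v\|_\gamma\le1$. Outside the $U_l$ the required inequalities follow from (i). On $U_l$, for level $k$ and sign $\varepsilon_l$,
$$\varepsilon_l(\tilde g+v)^{(k)}\le\varepsilon_lg^{(k)}+R_l+m=\gamma(\varepsilon_l,k,\cdot).$$
In every other inequality on $U_l$, the terms $g_l$ and $v$ contribute at most $2\delta$, which is less than the margin $3\delta$.

The function $\tilde g$ attains the bound $\gamma$ at each $(\varepsilon_l,k,t_l)$. It also attains it at each $(\eta_\mu,\omega_\mu)$, since the corresponding points of $S$ lie outside the $U_l$. Let $\Phi$ be the functional in (iv), and put
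$$\Gamma:=\sum_\mu\rho_\mu\gamma(\eta_\mu,\omega_\mu)+\sum_l|b_l|\,\gamma(\varepsilon_l,k,t_l)>0 .$$
For every $u\in Y$ we have $\Gamma=\Phi(\tilde g+u)\le\Gamma\,\|\tilde g+u\|_\gamma$, and so $\|\tilde g+u\|_\gamma\ge1$. Thus every $v\in V_\tau$ is a best approximation to $f:=-\tilde g$. ∎

**Corollary 3.2.** *If $Y$ is an $N$-dimensional Chebyshev subspace, then $D^kY$ is an $N$-dimensional Haar subspace of $C[S]$.*

*Proof.* Otherwise there is a $v\in Y\setminus\{0\}$ such that $v^{(k)}$ vanishes at $N$ distinct points $t_l$. The $N$ functionals $u\mapsto u^{(k)}(t_l)$ are then linearly dependent on $Y$. Apply Lemma 3.1 with $g=0$ and $V=\mathbb Rv$. ∎

**Theorem 3.3.** *Let $\gamma\equiv1$ and $k-1\in J$. Then $C^k[S]$ has an $N$-dimensional Chebyshev subspace if and only if $N\le2$ or $L\le2$.*

*Proof.* $(\Leftarrow)$. For $N\le2$ use Theorem 2.6. For $L\le2$ use (1.3) and Theorem 2.4.

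$(\Rightarrow)$. Let $L>2$, and let $Y$ be any subspace of dimension $N\ge3$. Choose $v\in Y\setminus\{0\}$ such that $v^{(k-1)}$ vanishes at $\alpha$, at $\beta$ and at $N-3$ further points. By Rolle's theorem, $v^{(k)}$ vanishes at distinct points $t_1,\dots,t_{N-2}$ of $(\alpha,\beta)$. Any $N$ functionals which vanish at $v$ are linearly dependent on $Y$. So there is a non-trivial relation
$$\rho_0\eta_0\,u^{(k-1)}(\alpha)+\rho_1\eta_1\,u^{(k-1)}(\beta)+\sum_{l=1}^{N-2}b_l\,u^{(k)}(t_l)=0\qquad(u\in Y),$$
with $\rho_0,\rho_1\ge0$ and certain signs $\eta_0,\eta_1$. We show that any such pair of signs can be realized by a function $g$ as in Lemma 3.1.

Choose $1<\kappa<a<\min(2,L/2)$. Let $\Psi\in C^k(\mathbb R)$ vanish for $x\le0$ and satisfy $\Psi^{(k-1)}(x)=(x/a)^\kappa$ for $x\ge0$. On $[0,a]$ all derivatives of $\Psi$ up to order $k$ are non-negative, and
$$\Psi^{(k)}\le\frac\kappa a<1,\qquad\Psi^{(k-1)}(x)\le\frac xa,\qquad\Psi^{(k-1-i)}\le\frac{a^i}{(i+1)!}<1\quad(1\le i\le k-1).$$
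Put
$$g(x):=(-1)^{k-1}\eta_0\,\Psi(\alpha+a-x)+\eta_1\,\Psi(x-\beta+a).$$
The two terms have disjoint supports because $2a<L$. Hence $g^{(k-1)}(\alpha)=\eta_0$, $g^{(k-1)}(\beta)=\eta_1$, and $\|g^{(j)}\|_\infty<1$ for all $j\le k$ other than $k-1$. With $r(x):=\min(x-\alpha,\beta-x)$ we also have
$$|g^{(k-1)}(x)|\le1-\min\big(r(x)/a,\,1\big),\qquad|v^{(k-1)}(x)|\le\|v^{(k)}\|_\infty\,r(x).$$
All hypotheses of Lemma 3.1 therefore hold with $V=\mathbb Rv$, and $Y$ is not a Chebyshev subspace. ∎

For general weights we cannot expect every choice of signs to be realizable. We shall prescribe the signs by means of a quadrature formula, using the following result of Markov–Krein theory [7, Chapter II, § 3].

Let $H$ be an $N$-dimensional Haar space on a compact interval $I$. Let $\ell$ be an interior point of the convex cone in $H^*$ generated by the evaluations at points of $I$. A representation $\ell(h)=\sum_l w_lh(t_l)$ with all $w_l>0$ is called *canonical* if it has at most $(N+1)/2$ nodes, an endpoint of $I$ being counted as one half. Then every interior point of $I$ is a node of some canonical representation, and two different canonical representations have no interior node in common.

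**Theorem 3.4.** *Let $J=\{0,k\}$, and assume that $S$ is not short. Let $\dim Y=N$, and let $D^kY$ be an $N$-dimensional Haar space. Then for some $f\in C^k[S]$ the set of best approximations from $Y$ has dimension at least $(N-4k-5)/2$.*

*Proof.* We may assume $N\ge4k+6$.

*Step 1. A function which alternates on level $0$.* Suppose that (1.2) fails for the sign $\eta$ and the points $x_0<\dots<x_k$. Choose $G\in C^k[S]$ with $G^{(k)}=\eta\gamma(\eta,k,\cdot)$. Let $p\in\Pi_{k-1}$ minimize
$$z:=\max_{\varepsilon=\pm1,\ s\in S}\frac{\varepsilon\,(G+p)(s)}{\gamma(\varepsilon,0,s)} .$$
Applying (1.1) to $G+p$ at the points $x_\nu$ shows that the left side of (1.2) is at most $z$ times the right side. Hence $z>1$. The function $g_0:=(G+p)/z$ thus has $\|g_0\|_\gamma=1$, and no pair on level $k$ is active for it.

The weighted alternation theorem [1, Theorem 4.6], applied to the Haar space $\Pi_{k-1}$, gives points $s_0<\dots<s_k$ and signs $\eta_\nu=(-1)^{k-\nu}\eta_k$ such that
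$$\eta_\nu g_0(s_\nu)=\gamma(\eta_\nu,0,s_\nu),\qquad\nu=0,\dots,k .$$
From now on $c_\nu$ and $B$ refer to these points.

*Step 2. A relation with few nodes.* On $H:=D^kY$ put $\ell(h):=\int_{s_0}^{s_k}Bh$. A non-zero element of $H$ has only finitely many zeros, so $\ell(h)>0$ whenever $h\ge0$ and $h\ne0$.

For all small $\delta>0$, the functional $\ell$ is interior to the cone generated by the evaluations on $I_\delta:=[\alpha+\delta,\beta-\delta]$. Otherwise separation would give, for a sequence $\delta\to0$, functions $h_\delta\in H$ of norm one with $h_\delta\ge0$ on $I_\delta$ and $\ell(h_\delta)\le0$. A cluster point would contradict the positivity just shown.

Fix such a $\delta$ for which no $s_\nu$ is an endpoint of $I_\delta$. The functional $\ell$ has infinitely many canonical representations on $I_\delta$, and at most $k+1$ of them have some $s_\nu$ as a node. Choose one whose nodes $t_1,\dots,t_q$ avoid all $s_\nu$. Then $q\le(N+3)/2$, and (1.1) gives
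$$\sum_{\nu=0}^k|c_\nu|\,\eta_\nu\,u(s_\nu)-\eta_k\sum_{l=1}^qw_l\,u^{(k)}(t_l)=0\qquad(u\in Y). \tag{3.1}$$
Define
$$V:=\{v\in Y:\ v(s_\nu)=v'(s_\nu)=0\text{ for all }\nu,\ \ v^{(k)}(t_l)=0\text{ for all }l\}.$$
By (3.1), one of these $2k+2+q$ conditions is redundant. Hence
$$\dim V\ge N-2k-1-q\ge(N-4k-5)/2 .$$

*Step 3. Verification of Lemma 3.1.* We construct a function $W\in C^k[S]$, $W\ge0$, which vanishes exactly at the $s_\nu$ and satisfies, with some constant $C$,
$$|v(x)|\le C\,|v|_k\,W(x)\qquad(v\in V,\ x\in S). \tag{3.2}$$
Put $Q(x):=\prod_\nu(x-s_\nu)^2$. For $k\ge2$, Taylor's formula shows that $W:=Q$ will do. For $k=1$, take a basis $v_1,\dots,v_n$ of $V$ and put $W:=(Q^2+\sum v_i^2)^{1/2}$. Away from the $s_\nu$ we have $|W'|\le(Q'^2+\sum v_i'^2)^{1/2}$. This bound tends to zero at each $s_\nu$, so $W\in C^1[S]$.

Let $g:=(1-\kappa W)g_0$. Choose $\kappa>0$ so small that $\kappa W\le1$ and that the inequalities on level $k$ remain strict for $g$. Then $g(s_\nu)=g_0(s_\nu)$ and
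$$\varepsilon g(x)\le\gamma(\varepsilon,0,x)-\kappa W(x)\min_T\gamma\qquad(x\in S,\ \varepsilon=\pm1).$$
Together with (3.2) this gives hypothesis (i) of Lemma 3.1. Hypothesis (ii) holds because $W(t_l)>0$, (iii) holds by the definition of $V$, and (iv) is (3.1). The lemma now proves the theorem. ∎

Theorem 2.4, Corollary 3.2 and Theorem 3.4 together give the following criterion.

**Corollary 3.5.** *Let $J=\{0,k\}$, and let $\gamma$ be any strictly positive continuous weight. The following statements are equivalent:*

*(i) $S$ is short;*

*(ii) $C^k[S]$ has Chebyshev subspaces of every finite dimension;*

*(iii) $C^k[S]$ has a Chebyshev subspace of some finite dimension $N\ge4k+6$.*

## 4. SOME EXAMPLES

**Example 4.1.** *The usual norm of $C^k[S]$.*

Let $J=\{0,1,\dots,k\}$, $\gamma\equiv1$ and $L\le2$. Here the word "admissible" can be dropped from the definition of an alternant. To see this, let $e$ take the values $\pm E$, where $E:=|e|_k>0$, alternately at $\omega_0<\dots<\omega_N$. Suppose that two consecutive points $(j,s)$ and $(j,t)$ lie on a level $j<k$. Then
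$$2E=|e^{(j)}(t)-e^{(j)}(s)|\le(t-s)E .$$
This forces $L=2$, $s=\alpha$, $t=\beta$ and $e^{(j+1)}\equiv e^{(j)}(\beta)$. The sequence then has no further point on level $j$, and no point on level $j+1$. Replacing $(j,\beta)$ by $(j+1,\beta)$ for each such $j$ makes it admissible. Theorem 2.4 thus takes the following form.

*Let $L\le2$, assume (2.1), and let $f\notin Y_\lambda$. Draw the graphs of $e,e',\dots,e^{(k)}$ side by side, where $e=v_0-f$. Then $v_0\in Y_\lambda$ is the best approximation to $f$ if and only if the resulting picture, read from left to right, attains its maximum modulus $N+1$ times with alternating signs.*

On $[-1,1]$ this applies to $e^{\lambda x}\Pi_{N-1}$ for every $k$, whenever $0<\lambda<(2^{1/N}-1)/2$. On any longer interval, by Theorem 3.3, no subspace of finite dimension $N\ge3$ gives uniqueness for all $f$.

**Example 4.2.** *A function and its first derivative, with weights.*

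For $k=1$ and the norm $\max(\|g\|_\infty,c\|g'\|_\infty)$ with $c>0$, a change of scale reduces the problem to unit weights on an interval of length $L/c$. So a Chebyshev subspace of a given dimension $N\ge3$ exists if and only if $c\ge L/2$.

For an arbitrary weight $\gamma$, condition (1.2) reads
$$\int_s^t\gamma(\eta,1,x)\,dx\le\gamma(-\eta,0,s)+\gamma(\eta,0,t)\qquad(\alpha\le s<t\le\beta,\ \eta=\pm1).$$
If it holds, Chebyshev subspaces exist in every finite dimension. If it fails, there is none of finite dimension $N\ge10$.

**Example 4.3.** *A function and its $k$-th derivative.*

Consider the norm $\max(\|g\|_\infty,\|g^{(k)}\|_\infty)$. By (1.3) and Corollary 3.5, Chebyshev subspaces exist in every finite dimension if and only if
$$L\le4\,(k!/2)^{1/k}.$$
On a longer interval, Theorem 2.6 and Corollary 3.5 show that the largest finite dimension of a Chebyshev subspace lies between $2k$ and $4k+5$. It equals $2k$ for $k=1$ by Theorem 3.3, and for $k=2$ by the next theorem. We have not determined it for $k\ge3$.

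**Theorem 4.4.** *The space $C^2[S]$ with the norm $\max(\|g\|_\infty,\|g''\|_\infty)$ has an $N$-dimensional Chebyshev subspace if and only if $N\le4$ or $L\le4$.*

*Proof.* $(\Leftarrow)$. This follows from Theorem 2.6, (1.3) and Theorem 2.4.

$(\Rightarrow)$. Let $L>4$ and $\dim Y=N\ge5$. Put $s_0:=\alpha$, $s_1:=(\alpha+\beta)/2$ and $s_2:=\beta$. Choose $v\in Y\setminus\{0\}$ with $v'(s_1)=0$ which vanishes at $s_0,s_1,s_2$ and at $N-5$ further points. Then $v'$ has $N-2$ distinct zeros, one of which is $s_1$. Strictly between consecutive ones we find $N-3$ zeros $t_l$ of $v''$, all different from the $s_\nu$.

The $N$ functionals $u(s_\nu)$ and $u''(t_l)$ vanish at $v$, so they satisfy a non-trivial relation on $Y$. Write the coefficient of $u(s_\nu)$ as $\rho_\nu\eta_\nu$ with $\rho_\nu\ge0$. Since $L>4$, there is a $b>2$ with $8b(b-1)<L^2$. Put
$$g_0(x):=\eta_1+(\eta_0-\eta_1)\Big(\frac{2(s_1-x)_+}{L}\Big)^b+(\eta_2-\eta_1)\Big(\frac{2(x-s_1)_+}{L}\Big)^b .$$
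Then $g_0\in C^2[S]$, $|g_0|\le1$, $g_0(s_\nu)=\eta_\nu$ and $\|g_0''\|_\infty<1$. The function $|v|$ is bounded by a multiple of $W(x):=(x-\alpha)(\beta-x)(x-s_1)^2$. For small $\kappa>0$, Lemma 3.1 therefore applies with $g:=(1-\kappa W)g_0$ and $V=\mathbb Rv$. Hence $Y$ is not a Chebyshev subspace. ∎
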